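# The Entropic Primal-Dual Algorithm for Semi-Infinite Programming Selects an Analytic Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which solution is returned by the primal-dual algorithm of Wei, Haskell, and Zhao when a convex semi-infinite program (SIP) has many. Under a nondegeneracy condition and for subanalytic data, the answer is a *center* of the optimal set: a maximizer of the multiplier-weighted log-determinant of the curvature of the constraints at the active indices. We first prove this for vanishing entropic regularization. Our main result is that the same selection occurs with no regularization at all, from every starting point, with inexact gradients and any square-summable, non-summable step lengths. For linear and semidefinite programs written as SIPs, the center is the limit of the central path. We also find the exact leading term of the objective error. Finally, we show that a fixed Monte Carlo sample of any size can destroy the selection, and that the output can fail to converge when the constraints are less smooth.

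## 1 Introduction

A semi-infinite program imposes a continuum of constraints $g(x,\xi)\le 0$, $\xi\in\Xi$, on a finite-dimensional decision $x$; see [10] for a survey. Its multipliers are measures on $\Xi$. Often the multiplier is unique while the decision is not. In sparse spike recovery, for example, the multiplier is the signal and the optimal decisions are its many certificates [7].

Wei, Haskell, and Zhao [16] solve convex SIPs by pairing a projected gradient step with a multiplicative update of the measure. Their bounds show that the output approaches the optimal set. We ask where in that set it goes. In the simplest case the multiplier is $\sum_i\lambda_i\delta_{\xi_i}$ with interior points $\xi_i$, and we show that the output converges to a maximizer of
$$\sum_i\lambda_i\log\det\big(-\nabla^2_\xi g(x,\xi_i)\big)$$
over the optimal set. The algorithm never evaluates a derivative in $\xi$.

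The intuition is as follows. After steps of total length $t$, the dual iterate is spread over distances of order $t^{-1/2}$ around the $\xi_i$. The nearly active constraints there push $x$ along the optimal set with a force of order $1/t$. This force is not integrable, so it eventually erases the starting point.

### 1.1 Related Work

*Entropic methods for SIP*: Integral penalty and smoothing methods are analyzed in [2, 17], and the primal-dual method in [16]. To our knowledge, the limit among multiple solutions has not been identified for these methods. Chizat [4] shows that singular optimal measures produce logarithmic factors in the rates of entropic gradient methods.

*Selection by penalties*: In linear programming, the exponential penalty path converges to a lexicographic centroid of the optimal face [5]. The central path converges to the analytic center. The latter remains true for semidefinite programs under strict complementarity [14], but not in general [9]. Gradient flows inherit the selection of an explicit penalty that vanishes slowly enough [1].

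*Entropy and barriers*: Laplace transforms of cones yield logarithmic barriers [8]. Lasserre [13] identifies the log-barrier problems of linear and semidefinite programming with maximum entropy problems. Hessian determinants govern zero-temperature limits of Gibbs measures [11]. Our result on the regularized problem is in this tradition.

*Selection by iterative methods*: Bregman proximal methods for linear programs follow a central path that depends on their starting point [12]. Ding and Yang [6] recently built a log-determinant kernel into a primal-dual method for semidefinite programming. They prove linear convergence to some strictly complementary solution when one exists. Our main result identifies the limit, covers nonlinear SIPs, and concerns a method that contains no barrier. It is not a claim about computational efficiency.

### 1.2 Contributions

1. We define the center of a convex SIP, and prove that near-solutions of the regularized saddle-point problem of [16] approach it (Theorem 3.4).
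2. We prove that the unregularized inexact algorithm converges to a center, and we compute the leading term of its error (Theorem 4.2). The usual Bregman Lyapunov function is infinite here. We renormalize it and control its decrease by a Cramér–Rao inequality.
3. We show that the selection can fail under fixed-sample Monte Carlo integration, and that convergence can fail for constraints that are only $C^{1,1}$ in the index (Theorems 5.1 and 5.2).

Section 2 states the assumptions. Sections 3, 4, and 5 prove the three contributions in order. The lemmas they use are collected in Section 6, and Section 7 concludes.

## 2 Preliminaries

Our problem data are:

- **A1** A convex compact set $\mathcal X\subset\mathbb R^m$.
- **A2** A convex, continuously differentiable function $f$ on $\mathcal X$.
- **A3** A compact set $\Xi\subset\mathbb R^d$ with a measure $\Lambda_u$ of finite mass $\rho_0$. For some $c>0$, every ball of radius $s\le1$ centered in $\Xi$ has measure at least $cs^d$.
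- **A4** A Lipschitz function $g$ on $\mathcal X\times\Xi$, convex in $x$, with $\nabla_xg$ continuous.
- **A5** A point $\tilde x\in\mathcal X$ with $\max_\xi g(\tilde x,\xi)<0$.

Condition **A3** covers the uniform measure on a convex body, as in [16], and also on a simplex, a sphere, or a finite set. Put $G(x)\triangleq g(x,\cdot)$ and $L(x,\Lambda)\triangleq f(x)+\langle\Lambda,G(x)\rangle$. The primal and dual problems are
$$\mathbb P:\ \min_{x\in\mathcal X}\{f(x):G(x)\le0\},\qquad \mathbb D:\ \max_{\Lambda\ge0}\ q(\Lambda),\quad q(\Lambda)\triangleq\min_{x\in\mathcal X}L(x,\Lambda).$$
By **A5** they have a common value $f^*$, and the dual solutions form a nonempty bounded set [16, Theorems 2.2 and 3.1]. Let $\mathcal S$ be the set of primal solutions. Fix $\bar\rho\ge\rho_0$ strictly larger than the mass of every dual solution, and put $\mathcal V\triangleq\{\Lambda\ge0:\|\Lambda\|\le\bar\rho\}$.

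Our first assumption extends the classical reduction condition [10] to active indices that need not be isolated. On a first reading, take each $Z_i$ to be an interior point $\xi_i$, and $\pi_i(\xi_i,z)=\xi_i+z$.

**Assumption 2.1** (Nondegenerate contact). There are disjoint compact sets $U_1,\dots,U_J\subset\Xi$, $J\ge1$, and compact sets $Z_i$ in the interior of $U_i$ relative to $\Xi$, with the following properties. Write $Z\triangleq\bigcup_iZ_i$.

(i) *Multipliers.* We have $g=0$ on $\mathcal S\times Z$. All dual solutions are supported on $Z$ and give the same mass $\lambda_i>0$ to $Z_i$.

(ii) *Charts.* There are a compact neighborhood $O_i$ of $0\in\mathbb R^{n_i}$, $n_i\ge1$, and a continuous map $\pi_i:Z_i\times O_i\to U_i$ with $\pi_i(\omega,0)=\omega$ and $\pi_i(\omega,z)\notin Z_i$ for $z\ne0$. The measure $\Lambda_u|_{U_i}$ is the image under $\pi_i$ of $\sigma_i(d\omega)\,w_i(z)\,dz$, where $\sigma_i$ is a finite measure and $w_i>0$ is $C^1$. Some dual solution $\Lambda^*$ has a bounded density with respect to $\sigma\triangleq\sum_i\sigma_i$.

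(iii) *Curvature.* The $z$-derivatives of $g(x,\pi_i(\omega,z))$ up to order three are continuous on $\mathcal X\times Z_i\times O_i$. For $x\in\mathcal S$, the matrix
$$H_i(x)\triangleq-\nabla_z^2\,g(x,\pi_i(\omega,z))\big|_{z=0}$$
is independent of $\omega$ and Lipschitz in $x$. At some $x\in\mathcal S$, all $H_i(x)$ are positive definite.

By compactness, for every $s>0$,
$$\Xi\setminus\textstyle\bigcup_iU_i\ \text{ and }\ \{\pi_i(\omega,z):\|z\|\ge s\}\ \text{ lie at positive distance from }Z.\tag{1}$$

**Assumption 2.2.** The sets $\mathcal X,\Xi,Z_i$ and the graphs of $f,g$ are subanalytic.

This includes semialgebraic data, and analytic functions on compact semialgebraic sets. It is used only to obtain the following error bounds.

**Lemma 2.3.** Under Assumptions 2.1 and 2.2, there are $C,a>0$ such that for all $x\in\mathcal X$ and $\Lambda\in\mathcal V$,
$$\operatorname{dist}(x,\mathcal S)\le C\big[(f(x)-f^*)_++\max_\xi g(x,\xi)_+\big]^a,\tag{2}$$
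$$\langle\Lambda,\operatorname{dist}(\cdot,Z)\rangle+\sum_i|\Lambda(U_i)-\lambda_i|\le C\,(f^*-q(\Lambda))^a.\tag{3}$$

| Key notation | |
|---|---|
| $\lVert\Lambda\rVert$, $\lVert\cdot\rVert_F$ | total mass, Frobenius norm |
| $\mathcal E(\Lambda,\Gamma)$ | $\int\log(d\Lambda/d\Gamma)\,d\Lambda$, or $+\infty$ if $\Lambda\not\ll\Gamma$ |
| $B(\Lambda,\Gamma)$ | the prox function $\mathcal E(\Lambda,\Gamma)-\lVert\Lambda\rVert+\lVert\Gamma\rVert$ of [16] |
| $\nu$ | $\frac12\sum_i\lambda_in_i$ |
| $C$, $a$ | a large constant and a small positive exponent |

The values of $C$ and $a$ may change between lines. They may depend on the data and on the run of the algorithm, but not on the iteration or the regularization parameter.

## 3 The Center and the Regularized Saddle-Point Problem

We first define the center (Subsection 3.1) and compute it for standard problem classes (Subsection 3.2). We then show that regularization selects it (Subsection 3.3).

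### 3.1 The Center

**Definition 3.1.** For $x\in\mathcal S$, let $\Phi(x)\triangleq\sum_i\lambda_i\log\det H_i(x)$, with $\log0=-\infty$. A *center* is a maximizer of $\Phi$ over $\mathcal S$. We write $\mathcal S^\circ$ for the set of centers and $\Phi^\circ$ for the maximum.

**Lemma 3.2.** Under Assumption 2.1, $H_i\succeq0$ on $\mathcal S$, and $\mathcal S^\circ$ is nonempty, compact, and convex. Each $H_i$ takes a single value $H_i^\circ\succ0$ on $\mathcal S^\circ$, and
$$\sum_i\lambda_i\operatorname{tr}\big(I-(H_i^\circ)^{-1}H_i(x)\big)\ge0,\qquad\forall x\in\mathcal S.\tag{4}$$

In particular, the center is unique whenever $x\mapsto(H_i(x))_i$ is injective on $\mathcal S$.

A linear change of $z$ only adds a constant to $\Phi$. In the proofs of Theorems 3.4 and 4.2 and their lemmas, we therefore normalize $H_i^\circ=I$. By Taylor's theorem there are then $c_1,r>0$, with $c_1r\le1/2$ and $\{\|z\|\le r\}\subset O_i$, such that
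$$-2g(x^\circ,\pi_i(\omega,z))\ge(1-c_1\|z\|)\|z\|^2,\qquad\forall x^\circ\in\mathcal S^\circ,\ \omega\in Z_i,\ \|z\|\le r.\tag{5}$$

### 3.2 Examples

**Proposition 3.3.** Assumption 2.1 holds in the following cases.

(i) *Isolated active indices.* Let $\Lambda_u$ be proportional to Lebesgue measure, and let $\mathbb D$ have a unique solution $\sum_i\lambda_i\delta_{\xi_i}\ne0$. Suppose $g$ extends to a $C^3$ function near $\mathcal X\times\{\xi_i\}$. Suppose that, in local $C^3$ coordinates $(u,v)\in\mathbb R^{p_i}\times\mathbb R^{d-p_i}$ centered at $\xi_i$, the set $\Xi$ is $\{u\ge0\}$. Put $s_{ij}(x)\triangleq-\partial_{u_j}g(x,\xi_i)$ and $Q_i(x)\triangleq-\nabla_v^2g(x,\xi_i)$, and suppose some $x\in\mathcal S$ has all $s_{ij}(x)>0$ and $Q_i(x)\succ0$. Then $n_i=d+p_i$ and
$$\Phi=\sum_i\lambda_i\Big(\log\det Q_i+2\sum_j\log s_{ij}\Big).$$

(ii) *Linear and semidefinite programs.* Minimize a nonzero linear function subject to $s(x)\ge0$ or $A(x)\succeq0$, with $s$ and $A$ affine. Take $g=-\xi^\top s(x)$ on the standard simplex, or $g=-\xi^\top A(x)\xi$ on the unit sphere, with $\Lambda_u$ uniform. Suppose that:

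- the program is strictly feasible and has a strictly complementary solution pair;
- its optimal face has more than one point and lies in the interior of a ball $\mathcal X$;
- all its dual solutions have the same sum, respectively the same trace.

Then the unique center is the analytic center of the optimal face.

Strict complementarity is automatic for linear programs. The last condition holds, for instance, when the conic dual solution is unique or when one minimizes a largest eigenvalue.

### 3.3 Vanishing Regularization

The regularized problem of [16] is to minimize
$$F_\kappa(x)\triangleq\max_{\Lambda\in\mathcal V}\{L(x,\Lambda)-\kappa B(\Lambda,\Lambda_u)\}$$
over $\mathcal X$. To see its second-order behavior, define
$$R_\kappa(x)\triangleq\frac{F_\kappa(x)-f^*}{\kappa}+\nu\log\frac1\kappa+\rho_0-\sum_i\lambda_i,\qquad c_0\triangleq\sum_i\lambda_i\log\big((2\pi)^{n_i/2}w_i(0)\big).$$

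**Theorem 3.4.** Suppose Assumptions 2.1 and 2.2 hold. If $x^\kappa\in\mathcal X$ and $F_\kappa(x^\kappa)\le\min F_\kappa+o(\kappa)$ as $\kappa\to0$, then $\operatorname{dist}(x^\kappa,\mathcal S^\circ)\to0$.

*Proof.* Take a sequence $\kappa\to0$ along which $x^\kappa\to x$. By Lemma 6.2(i) (which shows that $F_\kappa$ converges uniformly to an exact penalty function), $x\in\mathcal S$. By Lemma 6.2(ii), along a subsequence there is a dual solution $\Gamma$ with
$$\limsup R_\kappa(x^\kappa)=\limsup\,\min R_\kappa\le c_0-\tfrac12\Phi^\circ-\mathcal E(\Gamma,\sigma).$$
Lemma 6.1 (which gives the matching lower bound), applied with $\Lambda^*$, shows that $R_\kappa(x^\kappa)$ is bounded below. Hence $\mathcal E(\Gamma,\sigma)<\infty$. Applying the same lemma with $\Gamma$ gives
$$\liminf R_\kappa(x^\kappa)\ge c_0-\tfrac12\Phi(x)-\mathcal E(\Gamma,\sigma).$$
Thus $\Phi(x)\ge\Phi^\circ$. ∎

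**Remark 3.5.** With exact gradients, the output of Algorithm 1 of [16] after $K$ iterations minimizes $F_\kappa$ to within $O(\sqrt{\log(1/\kappa)/K})$, by [16, Lemmas 6.9 and 6.13]. That algorithm therefore approaches $\mathcal S^\circ$ when $\kappa\to0$ and $K\kappa^2/\log(1/\kappa)\to\infty$.

## 4 The Unregularized Primal-Dual Algorithm

One might attribute Theorem 3.4 to the term $\kappa B(\Lambda,\Lambda_u)$. We now remove that term. The following recursion consists of the updates of [16] with $\kappa=0$ and variable step lengths. The vector $\varepsilon_k$ is the gradient error, and $\Pi$ denotes Euclidean projection.

> **Algorithm 1.** Choose $x_0\in\mathcal X$ and $\Lambda_0=\Lambda_u$. For $k=0,1,\dots$, set
> $$x_{k+1}=\Pi_{\mathcal X}\big(x_k-\gamma_k(\nabla_xL(x_k,\Lambda_k)+\varepsilon_k)\big),$$
> $$\Lambda_{k+1}=e^{\gamma_kG(x_k)-b_k}\Lambda_k,\qquad b_k=\Big(\log\frac{\langle\Lambda_k,e^{\gamma_kG(x_k)}\rangle}{\bar\rho}\Big)_+.$$
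> After $K$ iterations, return $\bar x_K=t_K^{-1}\sum_{k<K}\gamma_kx_k$, where $t_K=\sum_{k<K}\gamma_k$.

**Assumption 4.1.** The step lengths are positive and $t_K\to\infty$. The series $\sum\gamma_k^2(1+\|\varepsilon_k\|^2)$, $\sum\gamma_k\varepsilon_k$, and $\sum\gamma_k\langle\varepsilon_k,x_k\rangle$ converge.

For square-summable, non-summable steps, it suffices that $\sum\gamma_k\|\varepsilon_k\|<\infty$.

**Theorem 4.2.** Suppose Assumptions 2.1, 2.2, and 4.1 hold.

(i) For every $x_0\in\mathcal X$, the sequence $\bar x_K$ converges to a center.

(ii) As $K\to\infty$,
$$f(\bar x_K)=f^*-\nu\,\frac{\log t_K}{t_K}+O\Big(\frac1{t_K}\Big),\qquad\frac1{\lambda_i}\int_{Z_i}G(\bar x_K)\,d\Lambda^*=\frac{n_i}2\,\frac{\log t_K}{t_K}+O\Big(\frac1{t_K}\Big).$$

We need some notation for the proof. Let $\bar\Lambda_k$ and $\bar g_k$ be the averages of $\Lambda_j$ and $G(x_j)$ over $j<k$, with the same weights as $\bar x_k$. Then
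$$\Lambda_k=e^{Y_k}\Lambda_u,\qquad Y_k\triangleq t_k\bar g_k-\sum_{j<k}b_j.$$
Put $\theta\triangleq\bar\rho-\|\Lambda^*\|>0$, $\ell_k\triangleq L(x_k,\Lambda^*)-f^*\ge0$, and
$$E_k(x)\triangleq\tfrac12\|x_k-x\|^2+\|\Lambda_k\|-\langle\Lambda^*,Y_k\rangle.$$
Formally, this is $\frac12\|x_k-x\|^2+B(\Lambda^*,\Lambda_k)$ with an infinite constant removed.

Let $\hat x_k\triangleq\Pi_{\mathcal S}(\bar x_k)$, and choose $\eta>0$ with $\eta H_i\preceq I$ on $\mathcal S$ for all $i$. Define
$$\Delta_{i,k}\triangleq I-H_i(\hat x_k),\qquad h_{i,k}\triangleq\tfrac12\big(n_i+\operatorname{tr}\Delta_{i,k}+\eta\|\Delta_{i,k}\|_F^2\big).$$
Finally, fix smooth functions $\chi_i:\mathbb R^{n_i}\to[0,1]$ that equal one near $0$ and are supported in $\{\|z\|<r\}$. The mass of $\Lambda_k$ near $Z_i$ is measured by
$$\mu_{i,k}\triangleq\iint\chi_i(z)\,e^{Y_k(\pi_i(\omega,z))}\,w_i(z)\,dz\,\sigma_i(d\omega).$$

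*Proof of Theorem 4.2.* (i) Fix $x^\circ\in\mathcal S^\circ$ and put $\tilde E_k\triangleq E_k(x^\circ)+\nu\log t_k$. By Lemma 6.4 (which bounds the height of $Y_k$ on $Z$), $\tilde E_k$ is bounded below. Lemma 6.3(i) (the one-step inequality) and $\log(t_{k+1}/t_k)\le\gamma_k/t_k$ give
$$\tilde E_{k+1}-\tilde E_k+\gamma_k\ell_k+\theta b_k\le\frac{\gamma_k}{t_k}\big(\nu+t_k\langle\Lambda_k,G(x^\circ)\rangle\big)+e_k(x^\circ),$$
where $\sum_ke_k(x^\circ)$ converges. Lemma 6.5 (the Cramér–Rao bound) gives, for large $k$,
$$t_k\langle\Lambda_k,G(x^\circ)\rangle\le-\sum_i\mu_{i,k}h_{i,k}+Ct_k^{-a}.$$
The optimality condition (4) for the center gives
$$\sum_i\lambda_ih_{i,k}\ge\nu+\frac\eta2\sum_i\lambda_i\|\Delta_{i,k}\|_F^2.$$
Combining these three inequalities, we obtain
$$\tilde E_{k+1}-\tilde E_k+D_k\le e_k(x^\circ)+\frac{\gamma_k}{t_k}\sum_i(\lambda_i-\mu_{i,k})h_{i,k}+\frac{C\gamma_k}{t_k^{1+a}},\tag{6}$$
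where
$$D_k\triangleq\gamma_k\ell_k+\theta b_k+\frac{\eta\gamma_k}{2t_k}\sum_i\lambda_i\|\Delta_{i,k}\|_F^2\ge0.$$

The right side of (6) is the general term of a convergent series. For the middle term this is Lemma 6.6 (which averages out the oscillations of $\mu_{i,k}$). For the last term it follows by comparison with an integral, since $t_{k+1}/t_k\to1$. Subtracting the partial sums of this series from $\tilde E_k$ leaves a sequence that is eventually nonincreasing and bounded below. Therefore
$$\tilde E_k\text{ converges},\qquad\sum_kD_k<\infty.\tag{7}$$

Fix $i$, and write $y_k=\|\Delta_{i,k}\|_F$ and $\tau_k=\gamma_k/t_k$. By (7), $\sum\tau_ky_k^2<\infty$. By Lemma 6.6, $|y_{k+1}-y_k|\le C\tau_k$. Hence $|y_{k+1}^3-y_k^3|\le C\tau_k(y_k^2+\tau_k^2)$ is summable, and $y_k$ converges. Since $\sum\tau_k=\infty$, its limit is zero. Thus $H_i(\hat x_k)\to H_i^\circ$.

By Lemma 6.3(ii), every cluster point $x$ of $\bar x_k$ lies in $\mathcal S$. It then satisfies $H_i(x)=H_i^\circ$ for all $i$, so it is a center.

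We finish with the ergodic form of Opial's argument (see [15]). Let $x,x'$ be two cluster points. Since (7) holds for both, $E_k(x)-E_k(x')$ converges. So $\langle x_k,x-x'\rangle$ converges, and hence so does $\langle\bar x_k,x-x'\rangle$. Evaluating this limit along the two subsequences gives $\|x-x'\|^2=0$.

(ii) By (7), $\langle\Lambda^*,Y_k\rangle=\nu\log t_k+O(1)$. Each inequality in Lemma 6.4 is therefore an equality up to $O(1)$. Since $\sum b_k<\infty$,
$$t_k\int_{Z_i}\bar g_k\,d\Lambda^*=\tfrac12\lambda_in_i\log t_k+O(1).$$
Let $\bar f_k$ be the weighted average of the $f(x_j)$. The quantities
$$\bar f_k-f(\bar x_k),\qquad\int_{Z_i}(\bar g_k-G(\bar x_k))\,d\Lambda^*\quad(1\le i\le J),\qquad L(\bar x_k,\Lambda^*)-f^*$$
are nonnegative, and their sum is $t_k^{-1}\sum_{j<k}\gamma_j\ell_j=O(1/t_k)$. So each is $O(1/t_k)$, and both expansions follow. ∎

**Remark 4.3.** (i) When the center is unique, the limit does not depend on $x_0$, $\rho_0$, $\bar\rho$, the step lengths, or the errors. In Proposition 3.3(ii), it is the limit of the central path.

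(ii) The limit has all $H_i\succ0$, although we only assumed that some solution has this property.

(iii) The output is eventually infeasible, with objective value below $f^*$. The logarithm in its error cannot be removed by a better analysis.

## 5 Monte Carlo Integration and Rough Constraints

Fresh samples preserve the selection. Suppose the steps are deterministic, square-summable, and non-summable. Replace $\langle\Lambda_k,\nabla G(x_k)\rangle$ by $\|\Lambda_k\|\nabla_xg(x_k,\xi)$, with a single new draw $\xi$ from $\Lambda_k/\|\Lambda_k\|$. The errors are then bounded martingale differences. Assumption 4.1, and with it the conclusion of Theorem 4.2, holds almost surely.

The Monte Carlo scheme of [16] instead draws $N$ uniform indices once. This amounts to replacing $\Xi$ by the sample, and $\Lambda_u$ by $\rho_0$ times its empirical measure. In the next two results, $x=(\alpha,\beta)$, $f(x)=-\alpha$, $\bar\rho>1$, $\varepsilon_k=0$, and Assumption 4.1 holds.

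**Theorem 5.1.** Let $\mathcal X=[-4,4]\times[-1,1]$, let $\Xi$ be the unit disc, and let
$$g(x,\xi)=\alpha-(2+\beta)\xi_1^2-(2-\beta)\xi_2^2.$$
Algorithm 1 converges to the midpoint $(0,0)$ of $\mathcal S=\{0\}\times[-1,1]$. For every $N\ge2$, with probability at least $1/3$, its fixed-sample version converges to a point with $|\beta|=1$.

*Proof.* The only active index is $0$, and stationarity in $\alpha$ forces the multiplier to be $\delta_0$. Up to a constant, $\Phi=\log(4-\beta^2)$, so the first claim follows from Theorem 4.2.

The sampled problem amounts to maximizing
$$\min_{j\le N}\big[2\|\xi^j\|^2+\beta\big((\xi^j_1)^2-(\xi_2^j)^2\big)\big]$$
over $|\beta|\le1$. The $j$th term lies between $\|\xi^j\|^2$ and $3\|\xi^j\|^2$. The squared norms are independent and uniform on $[0,1]$, so the ratio of the smallest to the second smallest is also uniform. With probability $1/3$ this ratio is below $1/3$.

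On that event, one term attains the minimum for every $\beta$. This term is almost surely nonconstant, so the sampled problem has a unique solution, and it has $|\beta|=1$. The sampled problem satisfies **A1**–**A5** and its multipliers have mass one. Lemma 6.3(ii) thus gives convergence to that solution. ∎

The limit depends on the constraints arbitrarily close to the active indices. This lets us defeat convergence altogether.

**Theorem 5.2.** Let $\mathcal X=[-1,1]^2$ and $\Xi=[-1,1]$, and fix the starting point and parameters of Algorithm 1. There is a function $\varphi$ with Lipschitz derivative and $|\varphi(\xi)|\le\xi^2$ such that, for
$$g(x,\xi)=\alpha-2\xi^2-\beta\varphi(\xi),$$
the sequence $\bar x_K$ does not converge.

*Proof.* For every such $\varphi$, we have $\mathcal S=\{0\}\times[-1,1]$, and the unique multiplier is $\delta_0$. Let $\vartheta:\mathbb R\to[-1,1]$ be a $C^2$ piecewise polynomial that equals $-1$ on $[-\frac12,\frac12]$ and $1$ outside $[-1,1]$. Put $\varphi_0(\xi)=\xi^2$ and $\varphi_{j+1}(\xi)=\varphi_j(\xi)\vartheta(\xi/r_j)$. The radii, with $r_0\le1$ and $r_j\le r_{j-1}/2$, are chosen inductively.

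Near zero, $\varphi_j(\xi)=(-1)^j\xi^2$. Theorem 4.2 applies to $\varphi_j$ and gives $\bar\beta_K\to(-1)^j$. Choose $K_j>j$ with $(-1)^j\bar\beta_{K_j}>1/2$. Finitely many iterations depend continuously on $\varphi$ in the supremum norm. We may thus choose $r_j$ so small that this inequality survives every perturbation of $\varphi_j$ of size at most $2r_j^2$.

The $\varphi_j$ converge uniformly to a function $\varphi$ with $|\varphi-\varphi_j|\le2r_j^2$. Their second derivatives are uniformly bounded by scaling, so $\varphi'$ is Lipschitz. For this $\varphi$, we have $(-1)^j\bar\beta_{K_j}>1/2$ for all $j$. ∎

## 6 Proofs of Supporting Results

This section has three parts.

1. Subsection 6.1 proves the error bounds and the properties of the center.
2. Subsection 6.2 gives the estimates used in Theorem 3.4.
3. Subsection 6.3 analyzes the iterates for Theorem 4.2.

### 6.1 Error Bounds and the Center

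We use the Łojasiewicz inequality [3, Theorem 6.4]: if $u,v$ are continuous subanalytic functions on a compact subanalytic set and $v^{-1}(0)\subset u^{-1}(0)$, then $|u|\le C|v|^a$ for some $C,a>0$. Such functions are closed under sums, products, and partial optimization over compact subanalytic sets.

*Proof of Lemma 2.3.* Inequality (2) is a direct application.

For (3), put $\psi_0=\operatorname{dist}(\cdot,Z)$ and $\psi_i=(1-\operatorname{dist}(\cdot,Z_i)/s)_+$, with $s$ so small that $\psi_i$ vanishes outside $U_i$. Then $|1_{U_i}-\psi_i|\le C\psi_0$. It suffices to bound $|\langle\Lambda-\Lambda^*,\psi\rangle|$ for each $\psi\in\{\psi_0,\dots,\psi_J\}$. This quantity vanishes at every dual solution, by Assumption 2.1(i).

Given $\Lambda\in\mathcal V$, let $x$ minimize $L(\cdot,\Lambda)$. By Carathéodory's theorem, some nonnegative measure $\Lambda'$ with at most $m+3$ atoms has the same mass as $\Lambda$ and the same integrals of $g(x,\cdot)$, $\nabla_xg(x,\cdot)$, and $\psi$. By the first-order optimality condition, $x$ also minimizes $L(\cdot,\Lambda')$. Hence $q(\Lambda')=q(\Lambda)$.

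The weights and locations of such measures range over a compact subanalytic set. On this set, $f^*-q$ and $\langle\,\cdot-\Lambda^*,\psi\rangle$ are continuous and subanalytic. The Łojasiewicz inequality completes the proof. ∎

*Proof of Lemma 3.2.* For $x\in\mathcal S$, the function $z\mapsto g(x,\pi_i(\omega,z))$ attains its maximum value $0$ at $z=0$. Its gradient vanishes there, and
$$z^\top H_i(x)z=\lim_{s\to0}\,-2s^{-2}g(x,\pi_i(\omega,sz))$$
is nonnegative and concave in $x\in\mathcal S$. Thus
$$H_i((1-s)x'+sx)\succeq(1-s)H_i(x')+sH_i(x),\qquad x,x'\in\mathcal S,\ s\in[0,1].$$
On positive definite matrices, $\log\det$ is increasing and strictly concave. So $\Phi$ is concave, and any two maximizers have the same matrices $H_i$. Also, $\Phi$ is upper semicontinuous and somewhere finite, which gives the claims about $\mathcal S^\circ$. Finally,
$$\sum_i\lambda_i\log\det\big((1-s)H_i^\circ+sH_i(x)\big)\le\Phi^\circ,$$
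with equality at $s=0$. Differentiating at $s=0$ gives (4). ∎

*Proof of Proposition 3.3.* The map $z\mapsto\|z\|^2/2$ sends Lebesgue measure on $\mathbb R^2$ to $2\pi$ times Lebesgue measure on $\mathbb R_+$. We use it to turn each boundary coordinate into two interior ones.

(i) Take $Z_i=\{\xi_i\}$ and $z=(z^1,\dots,z^{p_i},v)$ with $z^j\in\mathbb R^2$. Let $\pi_i$ send $z$ to the point with coordinates $u_j=\|z^j\|^2/2$ and $v$. Let $U_i$ be a small closed coordinate box and $O_i$ its preimage. Then $w_i$ is a constant multiple of the absolute Jacobian of the coordinate map, and
$$H_i=\operatorname{diag}(s_{i1}I_2,\dots,s_{ip_i}I_2,Q_i).$$
All parts of Assumption 2.1 follow.

(ii) Take $J=1$ and $\sigma$ uniform on $Z$, with the following charts on $\|z\|\le1/2$.

For the linear program, let $\mathcal N$ index the slacks that do not vanish identically on $\mathcal S$. Let $Z$ be the face of the simplex where $\xi_{\mathcal N}=0$. For $z=(z^j)_{j\in\mathcal N}$ with $z^j\in\mathbb R^2$, put
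$$\pi(\omega,z)=\big(1-\tfrac12\|z\|^2\big)\omega+\tfrac12\sum_{j\in\mathcal N}\|z^j\|^2\mathbf e_j,$$
where the $\mathbf e_j$ are the coordinate vectors. Then $w\propto(1-\|z\|^2/2)^{\dim Z}$ and $H(x)=\operatorname{diag}(s_j(x)I_2)_{j\in\mathcal N}$.

For the semidefinite program, let $T$ be the common kernel of the $A(x)$, $x\in\mathcal S$, and let $Z=T\cap\Xi$. For $z\in T^\perp$, put
$$\pi(\omega,z)=\sqrt{1-\|z\|^2}\,\omega+z.$$
Then $w\propto(1-\|z\|^2)^{(\dim T-2)/2}$ and $H(x)=2A(x)|_{T^\perp}$.

In both cases, $H\succ0$ on the relative interior of $\mathcal S$. Since $\mathcal S$ is interior to $\mathcal X$, a measure solves $\mathbb D$ exactly when its moment $\int\xi\,d\Lambda$, respectively $\int\xi\xi^\top d\Lambda$, solves the conic dual. Complementary slackness and the hypothesis on sums or traces give Assumption 2.1(i).

The moments of measures with bounded $\sigma$-density form a convex cone. This cone is dense in the orthant generated by $Z$, respectively in the positive semidefinite cone on $T$. It therefore contains the relative interior, where the strictly complementary dual solution lies. This provides $\Lambda^*$.

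Maximizing $\Phi$ is now the definition of the analytic center. The map $H$ is injective on $\mathcal S$, since otherwise the optimal face would contain a line. ∎

### 6.2 The Regularized Saddle-Point Problem

Throughout this subsection, $t=1/\kappa$. For $x\in\mathcal S$, the Gaussian integral gives
$$\sum_i\lambda_i\log\Big(w_i(0)\int e^{-z^\top H_i(x)z/2}dz\Big)=c_0-\tfrac12\Phi(x).\tag{8}$$

**Lemma 6.1.** Let $x^\kappa\to x\in\mathcal S$ along a sequence $\kappa\to0$, and let $\Gamma$ be a dual solution with $\mathcal E(\Gamma,\sigma)<\infty$. Then
$$\liminf R_\kappa(x^\kappa)\ge c_0-\tfrac12\Phi(x)-\mathcal E(\Gamma,\sigma).$$

*Proof.* Fix $M>0$. Let $\phi_i$ be the probability density proportional to $e^{-z^\top H_i(x)z/2}$ on $\{\|z\|\le M\}$. For large $t$, let $\Lambda\in\mathcal V$ be the sum of the images under $\pi_i$ of $\Gamma|_{Z_i}(d\omega)\,t^{n_i/2}\phi_i(\sqrt t\,z)\,dz$.

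We have $L(x^\kappa,\Gamma)\ge f^*$. Since $\phi_i$ is even, Taylor's theorem gives
$$t\big(L(x^\kappa,\Lambda)-f^*\big)\ge t\langle\Lambda-\Gamma,G(x^\kappa)\rangle=-\tfrac12\sum_i\lambda_i\int z^\top H_i(x)z\,\phi_i\,dz+o(1).$$
Relative entropy does not increase when both measures are replaced by their images. Hence
$$\mathcal E(\Lambda,\Lambda_u)\le\mathcal E(\Gamma,\sigma)+\nu\log t+\sum_i\lambda_i\Big(\int\phi_i\log\phi_i\,dz-\log w_i(0)\Big)+o(1).$$
Testing the maximum in $F_\kappa$ with $\Lambda$ yields
$$\liminf R_\kappa(x^\kappa)\ge\sum_i\lambda_i\log\Big(w_i(0)\int_{\|z\|\le M}e^{-z^\top H_i(x)z/2}dz\Big)-\mathcal E(\Gamma,\sigma).$$
Let $M\to\infty$ and use (8). ∎

**Lemma 6.2.** (i) The function $F_0\triangleq f+\bar\rho\max_\xi g(\cdot,\xi)_+$ has minimum $f^*$, attained exactly on $\mathcal S$. For small $\kappa$, we have $F_0-C\kappa\log t\le F_\kappa\le F_0$.

(ii) Every sequence $\kappa\to0$ has a subsequence along which, for some dual solution $\Gamma$,
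$$\limsup\,\min R_\kappa\le c_0-\tfrac12\Phi^\circ-\mathcal E(\Gamma,\sigma).$$

*Proof.* (i) The first claim follows from
$$F_0(x)\ge L(x,\Lambda^*)+(\bar\rho-\|\Lambda^*\|)\max_\xi g(x,\xi)_+.$$
The second is [16, Lemma 6.8] for convex bodies. In general, the upper bound follows from $B\ge0$. For the lower bound, test with the zero measure, and with the restriction of $\Lambda_u$ to a ball of radius $\kappa$ around a maximizer of $G(x)$, scaled to mass $\bar\rho$.

(ii) By the minimax theorem, as in [16, Theorem 3.6], there is $\Lambda^\kappa\in\mathcal V$ with $\min F_\kappa=q(\Lambda^\kappa)-\kappa B(\Lambda^\kappa,\Lambda_u)$. Part (i) gives $f^*-q(\Lambda^\kappa)\le C\kappa\log t$.

Lift $\Lambda^\kappa|_{U_i}$ to $Z_i\times O_i$ by composing its $\Lambda_u$-density with $\pi_i$. Let $\Gamma^\kappa$ be the sum of the $\omega$-marginals of these lifts restricted to $\|z\|\le r$. Let $\epsilon_\kappa=\|\Lambda^\kappa\|-\|\Gamma^\kappa\|$ be the remaining mass. By (1) and (3),
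$$\Gamma^\kappa(Z_i)=\lambda_i+o(1/\log t),\qquad\epsilon_\kappa\to0,\qquad\Gamma^\kappa-\Lambda^\kappa\to0\ \text{ weak-star}.$$
Along a subsequence, both measures converge to some $\Gamma$. It is dual optimal because $q$ is upper semicontinuous.

Fix $x^\circ\in\mathcal S^\circ$. Since $q(\Lambda^\kappa)\le L(x^\circ,\Lambda^\kappa)$,
$$\min R_\kappa\le t\langle\Lambda^\kappa,G(x^\circ)\rangle-\mathcal E(\Lambda^\kappa,\Lambda_u)+\nu\log t+o(1).$$
Apply the log-sum inequality $\int u\log(v/u)\le(\int u)\log(\int v/\int u)$ on each fiber $\{\omega\}\times\{\|z\|\le r\}$, and once on the remainder, where we use $G(x^\circ)\le0$. The first two terms on the right are then together at most
$$\sum_i\int_{Z_i}\log\Big(\int_{\|z\|\le r}e^{tg(x^\circ,\pi_i(\omega,z))}w_i\,dz\Big)\Gamma^\kappa(d\omega)-\mathcal E(\Gamma^\kappa,\sigma)+\epsilon_\kappa\log\frac{\rho_0}{\epsilon_\kappa}.$$
Rescale $z$ by $\sqrt t$. By (5) and dominated convergence, the inner integral is $(2\pi/t)^{n_i/2}w_i(0)(1+o(1))$, uniformly in $\omega$. The result follows from (8) and the weak-star lower semicontinuity of $\mathcal E(\cdot,\sigma)$. ∎

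### 6.3 Analysis of the Iterates

Estimates involving $t_k$ are understood for all sufficiently large $k$. The first lemma uses only **A1**–**A5** and Assumption 4.1, with any dual solution as $\Lambda^*$.

**Lemma 6.3.** (i) For all $x\in\mathcal X$ and $k\ge0$,
$$E_{k+1}(x)-E_k(x)+\gamma_k\ell_k+\theta b_k\le\gamma_k\big(L(x,\Lambda_k)-f^*\big)+e_k(x),$$
where $\sum_ke_k(x)$ converges and its partial sums are bounded uniformly in $x$.

(ii) We have
$$f(\bar x_k)-f^*\le\frac C{t_k},\qquad G(\bar x_k)\le\bar g_k\le\frac{C\log t_k}{t_k},\qquad f^*-q(\bar\Lambda_k)\le\frac{C\log t_k}{t_k}.$$

*Proof.* (i) Nonexpansiveness of the projection and convexity give
$$\tfrac12\|x_{k+1}-x\|^2-\tfrac12\|x_k-x\|^2\le\gamma_k\big(L(x,\Lambda_k)-L(x_k,\Lambda_k)\big)-\gamma_k\langle\varepsilon_k,x_k-x\rangle+C\gamma_k^2(1+\|\varepsilon_k\|^2).$$
If $b_k>0$, then $\|\Lambda_{k+1}\|=\bar\rho$. So in all cases
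$$\|\Lambda_{k+1}\|+\bar\rho b_k\le e^{b_k}\|\Lambda_{k+1}\|=\langle\Lambda_k,e^{\gamma_kG(x_k)}\rangle\le\|\Lambda_k\|+\gamma_k\langle\Lambda_k,G(x_k)\rangle+C\gamma_k^2.$$
Add these inequalities and use $Y_{k+1}-Y_k=\gamma_kG(x_k)-b_k$. This proves (i) with
$$e_k(x)=C\gamma_k^2(1+\|\varepsilon_k\|^2)-\gamma_k\langle\varepsilon_k,x_k-x\rangle.$$

(ii) The function $Y_k$ is $Ct_k$-Lipschitz, and $\int e^{Y_k}d\Lambda_u\le\bar\rho$. Integrating over a ball of radius $1/t_k$ gives $\max Y_k\le d\log t_k+C$. Hence $E_k(x)\ge-C\log t_k$ for every $x$. Summing (i) at a point $x^*\in\mathcal S$ gives
$$E_k(x^*)+\sum_{j<k}(\gamma_j\ell_j+\theta b_j)\le C.$$
Thus $\sum_{j<k}b_j\le C\log t_k$, which proves the upper bound on $\bar g_k$. Convexity gives $G(\bar x_k)\le\bar g_k$, and also
$$t_k(f(\bar x_k)-f^*)\le\sum_{j<k}\gamma_j\ell_j-t_k\langle\Lambda^*,\bar g_k\rangle\le\sum_{j<k}\gamma_j\ell_j+E_k(x^*)\le C.$$
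Finally, summing (i) at an arbitrary $x$ gives $t_k(L(x,\bar\Lambda_k)-f^*)\ge-C\log t_k$. Minimize over $x$. ∎

The next lemma sharpens the bound on $Y_k$ to the correct multiple of $\log t_k$.

**Lemma 6.4.** For each $i$, $\int_{Z_i}Y_k\,d\Lambda^*\le\frac12\lambda_in_i\log t_k+C$.

*Proof.* Draw $\omega$ from $\Lambda^*|_{Z_i}/\lambda_i$ and, independently, $z$ uniformly from the ball of radius $t_k^{-1/2}$. Their joint law has density at most $Ct_k^{n_i/2}$ with respect to $\sigma_i(d\omega)w_i(z)dz$. By Jensen's inequality,
$$\mathbb E\,Y_k(\pi_i(\omega,z))\le\log\mathbb E\,e^{Y_k(\pi_i(\omega,z))}\le\log\big(C\bar\rho\,t_k^{n_i/2}\big).$$
The $z$-Hessian of $Y_k\circ\pi_i$ is $O(t_k)$, and $\mathbb Ez=0$. So the left side equals $\mathbb E\,Y_k(\omega)+O(1)$. ∎

We now show that $\Lambda_k$ cannot concentrate too closely around $Z$. The proof localizes the integration by parts behind the classical Cramér–Rao inequality. Unlike Laplace's method, it remains valid when $H_i(\hat x_k)$ is singular.

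**Lemma 6.5.** For every $x^\circ\in\mathcal S^\circ$,
$$\Sigma_k\triangleq-t_k\langle\Lambda_k,G(x^\circ)\rangle\ge\sum_i\mu_{i,k}h_{i,k}-Ct_k^{-a}.$$

*Proof.* Fix $i$ and $\omega\in Z_i$. All constants below are uniform in $\omega$. Write $t=t_k$, $H=H_i(\hat x_k)$, $\Delta=I-H$, and
$$u(z)=\bar g_k(\pi_i(\omega,z)),\qquad\varrho(z)=e^{Y_k(\pi_i(\omega,z))}.$$
Then $\nabla\varrho=t\varrho\nabla u$.

*Step 1: the shape of $u$.* Put $v(z)=u(z)-g(\hat x_k,\pi_i(\omega,z))$. By Lemma 6.3(ii),
$$v\ge-C\|\bar x_k-\hat x_k\|,\qquad v(0)=\bar g_k(\omega)\le C\log t/t.$$
By the same lemma and (2), $\|\bar x_k-\hat x_k\|$ decays at least like a power of $t$. So for $\tau=t^{-a}$ with $a\in(0,\frac12]$ small enough, we have $v(z)-v(0)\ge-\tau^3$ for all $z\in O_i$.

Apply this at $z=\pm\tau e$, for unit vectors $e$. First-order expansion gives $\|\nabla v(0)\|\le C\tau$. Adding the two second-order expansions gives $\nabla^2v(0)\succeq-C\tau I$. The function subtracted from $u$ has gradient $0$ and Hessian $-H$ at $z=0$. Therefore, for $\|z\|\le r$,
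$$\|\nabla u(z)\|\le C(\tau+\|z\|),\qquad\nabla^2u(z)\succeq-H-C(\tau+\|z\|)I.\tag{9}$$

*Step 2: integration by parts.* Define
$$P=I+\eta\Delta,\qquad\zeta(z)=(1-c_1\|z\|)z,\qquad X=2P\zeta+P^2\nabla u,\qquad W=\chi_iw_i.$$
The field $\zeta$ is $C^1$, with derivative $I+O(\|z\|)$. Since $0\le\|\zeta+P\nabla u\|^2=\|\zeta\|^2+\langle X,\nabla u\rangle$,
$$t\int\|\zeta\|^2W\varrho\,dz\ge-\int\langle WX,\nabla\varrho\rangle\,dz=\int\operatorname{div}(WX)\,\varrho\,dz.\tag{10}$$
By (9), $\|X\|\le C(\tau+\|z\|)$ and $\operatorname{div}X\ge\operatorname{tr}(2P-P^2H)-C(\tau+\|z\|)$. The matrices $P$, $H$, and $\Delta$ commute, and $\eta H\preceq I$, so
$$2P-P^2H=I+\Delta+\eta\Delta^2(2I-\eta H)\succeq I+\Delta+\eta\Delta^2.$$
Consequently, on $\|z\|\le r$,
$$\operatorname{div}(WX)\ge2h_{i,k}W-C(\tau+\|z\|)w_i.$$

*Step 3: summation.* By (5), $\|\zeta\|^2\le-2g(x^\circ,\pi_i(\omega,z))$ on this ball. Integrate (10) over $\omega$ and sum over $i$. Since the $U_i$ are disjoint and $G(x^\circ)\le0$,
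$$\Sigma_k\ge\sum_i\mu_{i,k}h_{i,k}-C\tau-C\sum_i\iint_{\|z\|\le r}\|z\|\,\varrho\,w_i\,dz\,d\sigma_i.$$
Inequality (5) also gives $\|z\|^2\le-4g(x^\circ,\pi_i(\omega,z))$. By Cauchy–Schwarz, the last sum is at most $C\sqrt{\Sigma_k/t}$.

The numbers $\sum_i\mu_{i,k}h_{i,k}$ are bounded by a constant. If $\Sigma_k$ exceeds that constant, the claim is immediate. Otherwise $\sqrt{\Sigma_k/t}\le Ct^{-1/2}\le C\tau$, and the claim follows. ∎

We do not need the masses $\mu_{i,k}$ to converge. It is enough that their averages do, because $h_{i,k}$ varies slowly.

**Lemma 6.6.** We have $\|\Delta_{i,k+1}-\Delta_{i,k}\|_F\le C\gamma_k/t_k$, and the series $\sum_k\frac{\gamma_k}{t_k}(\mu_{i,k}-\lambda_i)h_{i,k}$ converges.

*Proof.* We have $\bar x_{k+1}-\bar x_k=\gamma_k(x_k-\bar x_k)/t_{k+1}$, and $H_i\circ\Pi_{\mathcal S}$ is Lipschitz. This proves the first claim. It follows that $v_k\triangleq h_{i,k}/t_k$ satisfies $|v_k|\le C/t_k$ and $|v_{k+1}-v_k|\le C\gamma_k/t_k^2$.

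By (1), $|\mu_{i,j}-\Lambda_j(U_i)|\le C\langle\Lambda_j,\operatorname{dist}(\cdot,Z)\rangle$ for every $j$. Put $M_k\triangleq\sum_{j<k}\gamma_j(\mu_{i,j}-\lambda_i)$. By (3) and Lemma 6.3(ii),
$$|M_k|\le t_k\Big(|\bar\Lambda_k(U_i)-\lambda_i|+C\langle\bar\Lambda_k,\operatorname{dist}(\cdot,Z)\rangle\Big)\le Ct_k^{1-a}.$$
Summation by parts gives
$$\sum_{k=1}^{K-1}(M_{k+1}-M_k)v_k=M_Kv_K-M_1v_1+\sum_{k=1}^{K-1}M_{k+1}(v_k-v_{k+1}).$$
Here $M_Kv_K\to0$. The terms of the last sum are $O(\gamma_kt_k^{-1-a})$, so it converges absolutely. ∎

## 7 Conclusion

We have identified the solution that the entropic primal-dual algorithm selects in a nondegenerate convex SIP. It maximizes a weighted log-determinant of the constraint curvature, whether the regularization vanishes gradually or is absent from the start. The effect comes from the continuum of nearly active constraints, and a fixed sample of constraints need not reproduce it.

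Three questions remain open. Our proof gives no rate for the distance to the center. It does not cover constant step lengths outside the regime of Remark 3.5. It also needs the masses $\lambda_i$ to be the same for all dual solutions, and we do not know whether the limit forgets the starting point without this condition.
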